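# A Short Proof of Consistency and Sparsity for Hierarchically Penalized Multiple Response Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical penalties allow several Gaussian regression models to share a pattern of zeros. Lee, Du, Sun, Hayes and Liu introduced three estimators of this kind and stated that each is $\sqrt n$-consistent and sparse. In this paper, we treat all three with one argument consisting of two inequalities. The argument uses no Taylor expansion, limit distribution or optimality equation, and its sparsity step is deterministic. It also needs weaker conditions on the tuning parameters. One part of the published statement cannot be proved because it is false: a parameter that is zero in some groups, but not in all, is estimated as zero with probability tending to zero. We prove this as well, so every case of the published statement is either established or refuted.

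**Keywords:** Consistency; Group bridge; Hierarchical penalty; Inverse covariance matrix; Local minimizer; Sparsity

## 1 Introduction

Penalized Gaussian likelihood is a standard tool for estimating a regression coefficient matrix together with the inverse covariance matrix of the errors [1, 2]. When the observations fall into known groups, one may wish to estimate these matrices for all groups at once. Lee et al. [3] did so with the hierarchical penalty of Zhou and Zhu [4], which Guo et al. [5] had applied to graphical models. Their main result, Theorem 3 of [3], asserts that the joint criterion has a $\sqrt n$-consistent local minimizer that recovers the zero parameters. Their Theorems 1 and 2 assert the same for two plug-in criteria.

The proofs in [3] follow Fan and Li [6]. The criterion is first expanded on a shrinking sphere, with the help of the central limit theorem and several arguments from [2]. The likelihood derivative at the minimizer is then estimated and compared with the penalty derivative, which requires tuning parameters that grow faster than $n^{1/4}$. Zhou and Zhu [4] also follow Fan and Li. Huang et al. [7] studied global minimizers for the wider class of group bridge penalties, and Kim et al. [8] recently adapted that analysis to composite likelihoods. These three papers allow a growing dimension, and each imposes a lower growth rate on the tuning parameter to obtain sparsity.

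For the existence of a sparse local minimizer, the second asymptotic calculation is unnecessary. We set the shared zeros to zero from the start and minimize over the other parameters. An exact formula for the likelihood gives the rate of convergence. The resulting point is automatically a local minimizer of the full criterion, because near zero a square root exceeds every linear function.

The ingredients have precedents. Solving a problem on the true support and then checking it in the full space is a familiar strategy; see Fan and Lv [9]. The infinite slope of bridge penalties has been used to verify local minimality by Chen et al. [10] and by Hu et al. [11]. The latter construct local minimizers on the true support for group-penalized least squares, and theirs is the closest antecedent of our sparsity step. Our consistency step uses the principle that quadratic growth controls the effect of a Lipschitz perturbation [12, Section 4.4], and it splits the Gaussian likelihood as in Rothman et al. [13]. Our contribution is to combine these ideas into a short, self-contained proof for the three estimators of [3].

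The sparsity statement in [3] needs a correction. As printed, it covers every zero parameter, but it holds only for zeros common to all groups. This limitation of the penalty was noted for univariate regression by Zhou and Zhu [4, Section 4]; see also Huang et al. [14, Section 3.2]. We show that, under the assumptions of [3], recovery fails at every zero that is not shared.

Section 2 defines the estimators, and Section 3 states the results. Section 4 gives a small counterexample to the printed claim, and Section 5 compares the proofs. All proofs are in the Appendix.

## 2 Methodology

There are $G$ groups, each with $n$ observations on $p$ predictors and $m$ responses. As in [3], $G$, $p$ and $m$ are fixed and $n\to\infty$. In group $g$,

$$
\mathbf Y^{(g)}=\mathbf X^{(g)}\mathbf B^{*,(g)}+\mathbf e^{(g)},
$$

where the design $\mathbf X^{(g)}$ is treated as fixed and the rows of $\mathbf e^{(g)}$ are independent $N(0,\Sigma^{(g)})$ vectors. The matrix $\Sigma^{(g)}$ is positive definite, with inverse $\mathbf C^{*,(g)}$. We drop the superscript $(g)$ when working within one group. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

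### 2.1 The Three Estimators

For $p\times m$ matrices $\mathbf B^{(g)}=(\beta_{jk}^{(g)})$ and symmetric positive definite matrices $\mathbf C^{(g)}=(c_{st}^{(g)})$, put

$$
\mathbf S(\mathbf B)=\frac1n(\mathbf Y-\mathbf X\mathbf B)^T(\mathbf Y-\mathbf X\mathbf B),\qquad
L=\sum_{g=1}^G\Big[\operatorname{tr}\{\mathbf S^{(g)}(\mathbf B^{(g)})\mathbf C^{(g)}\}-\log\det\mathbf C^{(g)}\Big].
$$

The doubly penalized sparse (DPS) method uses the criterion

$$
nL+\lambda_1\sum_{j,k}\Big(\sum_{g=1}^G|\beta_{jk}^{(g)}|\Big)^{1/2}+\lambda_2\sum_{s\ne t}\Big(\sum_{g=1}^G|c_{st}^{(g)}|\Big)^{1/2},\tag{1}
$$

where $\lambda_1,\lambda_2\ge0$ depend on $n$. The plug-in hierarchical LASSO (PHL) fixes each $\mathbf C^{(g)}$ at a symmetric preliminary estimate $\tilde{\mathbf C}^{(g)}$. The plug-in hierarchical graphical LASSO (PHGL) instead fixes each $\mathbf B^{(g)}$ at a preliminary estimate $\tilde{\mathbf B}^{(g)}$. In both cases, the terms that become constant are dropped.

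### 2.2 A Common Form

For any of the three methods, let $\theta$ list the entries being optimized, with $c_{st}^{(g)}$ listed only for $s\le t$. Let $\theta^*$ be its true value. A *block* $J$ consists of the $G$ coordinates under one square root in (1). Distinct blocks are disjoint, and the diagonal entries $c_{ss}^{(g)}$ belong to no block. After division by $n$, each criterion reads

$$
Q(\theta)=L(\theta)+\sum_J\mu_J\|\theta_J\|_1^{1/2},\tag{2}
$$

where $\mu_J=\lambda_1/n$ for a regression block and $\mu_J=2\lambda_2/n$ for an inverse covariance block. We call $J$ *null* if $\theta_J^*=0$.

## 3 Asymptotic Properties

We assume the following conditions of [3] in every group.

* **(C1)** $\mathbf A_n=\mathbf X^T\mathbf X/n$ converges to a positive definite matrix $\mathbf A$.
* **(C2)** For PHL, $\tilde{\mathbf C}\to_p\mathbf C^*$. For PHGL, $\tilde{\mathbf B}-\mathbf B^*=O_p(n^{-1/2})$.

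The statement for PHGL in [3] leaves the design condition implicit. For that method we use only the boundedness of $\mathbf A_n$. Some such condition is needed: if $p=m=1$, all predictors equal $\sqrt n$, and $\tilde{\mathbf B}=\mathbf B^*+n^{-1/2}$, then $\mathbf S(\tilde{\mathbf B})\to_p\Sigma+1$.

**Theorem 1.** *Suppose that $\lambda_1=O(\sqrt n)$ and $\lambda_2=O(\sqrt n)$. For each of the three methods, there is a sequence $\hat\theta$ that is a local minimizer of $Q$ with probability tending to one and has the following properties.*

1. *(Consistency) $\|\hat\theta-\theta^*\|=O_p(n^{-1/2})$.*
2. *(Sparsity) $\hat\theta_J=0$ for every null block $J$ whose tuning parameter is positive.*

The corresponding results in [3] assume $\lambda n^{-1/2}\to0$ and, for sparsity, $\lambda n^{-1/4}\to\infty$. Theorem 1 shows that the last condition plays no part in existence. Its role is to force *every* $\sqrt n$-consistent local minimizer to be sparse. The next theorem records this and settles the remaining zeros.

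**Theorem 2.** *For any of the three methods, let $\hat\theta$ be $\sqrt n$-consistent and a local minimizer of $Q$ with probability tending to one. Let $J$ be a block whose tuning parameter $\lambda\in\{\lambda_1,\lambda_2\}$ satisfies $\lambda n^{-1/4}\to\infty$.*

1. *(Shared zeros) If $J$ is null, then $P(\hat\theta_J=0)\to1$.*
2. *(Unshared zeros) If $J$ is not null and $\lambda n^{-1/2}\to0$, then $P(\hat\theta_i=0)\to0$ for every $i\in J$ with $\theta_i^*=0$.*

Thus the consistency claims in Theorems 1–3 of [3] hold in full. Under the hypotheses of those theorems, the sparsity claim for a given zero parameter holds if and only if that parameter is zero in all $G$ groups.

## 4 An Example

The failure in Theorem 2 can be seen directly. Take $G=2$ and $p=m=1$, with all predictors and both error variances equal to one. Let $(\beta^{*,(1)},\beta^{*,(2)})=(1,0)$ and $\lambda_1=\lambda_2=n^{1/3}$. All hypotheses of Theorem 3 of [3] hold.

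Let $\bar y$ be the mean response in the second group, and consider any consistent local minimizer of (1). If $\hat\beta^{(2)}=0$ and $\hat\beta^{(1)}\neq0$, then the one-sided derivatives in $\beta^{(2)}$ give

$$
|\sqrt n\,\bar y|\le\frac{n^{-1/6}}{4\,\hat c^{(2)}\,|\hat\beta^{(1)}|^{1/2}}.
$$

The right side tends to zero in probability, while $\sqrt n\,\bar y$ is standard normal. Hence $P(\hat\beta^{(2)}=0)\to0$, although $\beta^{*,(2)}=0$.

The gap in [3] is at the end of its Section A.1.2, and again in Section A.2.2. The argument there needs $\sum_g|\sqrt n\,\hat\beta_{jk}^{(g)}|=O_p(1)$, or the analogue for $\hat c_{st}^{(g)}$, and this is true only for null blocks.

## 5 Discussion

Theorem 1 rests on inequalities (6) and (7) of the Appendix. Its only probabilistic tool is Chebyshev's inequality, applied to two sample averages. The exact formula (5) replaces the Kronecker product calculations, the expansion of the log determinant and the limit theorems in [3]. Inequality (7) replaces the stochastic analysis of derivatives, and it holds for each fixed data set. Nothing is imported from [2] or [5], and the joint estimator does not have to be reduced to the plug-in estimators.

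Derivatives appear only in the proof of Theorem 2. Its first part is a condensed form of the usual argument [6], included so that the conclusion does not depend on our choice of local minimizer. The central limit theorem is needed only to refute the claim about unshared zeros.

Like the results of [3], these theorems do not determine which local minimizer an algorithm will find. When unshared zeros are of interest, the adaptive weights of Zhou and Zhu [4, Section 5] are a natural modification of the penalty.

## A Proof

### A.1 Proof of Theorem 1

Let $K$ be a closed ball of fixed positive radius about $\theta^*$, small enough that every $\mathbf C^{(g)}$ being optimized is positive definite throughout $K$. Let $\pi$ be the coordinate projection that sets to zero the null blocks with $\mu_J>0$. Since $\pi\theta^*=\theta^*$, we have $\theta^*\in\pi K\subset K$.

Define $\hat\theta$ to be a minimizer of the continuous function $Q$ on the compact set $\pi K$, breaking ties lexicographically.

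#### A.1.1 Consistency

Within one group, put $\mathbf D=\mathbf B-\mathbf B^*$, $\mathbf Z=\mathbf X^T\mathbf e/n$ and $\mathbf S^*=\mathbf e^T\mathbf e/n$. The entries of $\mathbf Z$ and $\mathbf S^*-\Sigma$ have mean zero and variance $O(1/n)$, so both matrices are $O_p(n^{-1/2})$. Multiplying out gives

$$
\mathbf S(\mathbf B)=\mathbf S^*+\mathbf D^T\mathbf A_n\mathbf D-\mathbf D^T\mathbf Z-\mathbf Z^T\mathbf D.\tag{3}
$$

In particular,

$$
\mathbf S(\mathbf B)=\mathbf S^*+O_p(1/n)\quad\text{whenever }\mathbf B\text{ is }\sqrt n\text{-consistent}.\tag{4}
$$

Let $x_1,\dots,x_m$ be the eigenvalues of $\Sigma^{1/2}\mathbf C\Sigma^{1/2}$. By (3), the contribution of the group to $L(\theta)-L(\theta^*)$ for DPS is exactly

$$
\operatorname{tr}(\mathbf C\mathbf D^T\mathbf A_n\mathbf D)-2\operatorname{tr}(\mathbf C\mathbf D^T\mathbf Z)+\sum_{k=1}^m(x_k-1-\log x_k)+\operatorname{tr}\{(\mathbf S^*-\Sigma)(\mathbf C-\mathbf C^*)\}.\tag{5}
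$$

For PHL, only the first two terms occur, with $\mathbf C=\tilde{\mathbf C}$. For PHGL, only the last two occur, with $\mathbf S(\tilde{\mathbf B})$ in place of $\mathbf S^*$.

With probability tending to one, the eigenvalues of $\mathbf A_n$ and $\mathbf C$ lie in a fixed compact subinterval of $(0,\infty)$, uniformly on $K$. On this event we have the following bounds, also uniformly on $K$.

* The first term of (5) is at least a positive constant times $\|\mathbf D\|^2$.
* Since $\log x\le2(\sqrt x-1)$, we have $x-1-\log x\ge(x-1)^2/(1+\sqrt x)^2$. Also $\sum_k(x_k-1)^2=\|\Sigma^{1/2}(\mathbf C-\mathbf C^*)\Sigma^{1/2}\|^2$. So the third term is at least a positive constant times $\|\mathbf C-\mathbf C^*\|^2$.
* By the Cauchy–Schwarz inequality, and (4) for PHGL, the second and fourth terms are at most $O_p(n^{-1/2})\|\theta-\theta^*\|$ in absolute value.
* In passing from $\theta^*$ to $\theta$, the penalty on a null block cannot decrease. On any other block it changes by at most $O(n^{-1/2})\|\theta-\theta^*\|$, because $\mu_J=O(n^{-1/2})$ and $|\sqrt b-\sqrt a|\le|b-a|/\sqrt a$ for $a>0$, $b\ge0$.

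Summing over groups and blocks, we obtain a constant $\kappa>0$ and a nonnegative $\eta_n=O_p(n^{-1/2})$ such that, with probability tending to one,

$$
Q(\theta)-Q(\theta^*)\ge\kappa\|\theta-\theta^*\|^2-\eta_n\|\theta-\theta^*\|\qquad\text{for all }\theta\in K.\tag{6}
$$

Since $Q(\hat\theta)\le Q(\theta^*)$, this gives $\|\hat\theta-\theta^*\|\le\eta_n/\kappa$. Hence $\hat\theta$ is $\sqrt n$-consistent, and it is interior to $K$ with probability tending to one.

#### A.1.2 Sparsity

The required blocks of $\hat\theta$ vanish by construction. It remains to show that $\hat\theta$ is a local minimizer in the full parameter space whenever it is interior to $K$.

Fix $n$ and the data. The function $L$ is smooth on $K$, so it has some finite Lipschitz constant $M>0$ there for the norm $\|\cdot\|_1$. For $\theta\in K$, the definition of $\hat\theta$ gives

$$
Q(\theta)-Q(\hat\theta)\ \ge\ Q(\theta)-Q(\pi\theta)\ \ge\ \sum_{J\text{ null},\ \mu_J>0}\Big(\mu_J\|\theta_J\|_1^{1/2}-M\|\theta_J\|_1\Big).\tag{7}
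$$

Each summand is nonnegative once $\|\theta_J\|_1\le(\mu_J/M)^2$. This holds for all $\theta$ near $\hat\theta$, because $\hat\theta_J=0$ for these blocks. Theorem 1 follows. ∎

### A.2 Proof of Theorem 2

We work on the event that $\hat\theta$ is a local minimizer.

#### A.2.1 Shared Zeros

Consider any block with $\hat\theta_J\ne0$, and put $w=\mu_J/(2\|\hat\theta_J\|_1^{1/2})$. The one-sided derivatives of the penalty in a coordinate $i\in J$ have absolute value $w$. Hence $|\partial_iL(\hat\theta)|\le w$, with equality when $\hat\theta_i\ne0$. Therefore

$$
\hat\theta_J\ne0\quad\Longrightarrow\quad\mu_J=2\,\|\hat\theta_J\|_1^{1/2}\max_{i\in J}|\partial_iL(\hat\theta)|.\tag{8}
$$

The partial derivatives of $L$ are the entries of

$$
\nabla_{\mathbf B}L=2(\mathbf A_n\mathbf D-\mathbf Z)\mathbf C,\qquad
\nabla_{\mathbf C}L=\mathbf S(\mathbf B)-\mathbf C^{-1}=\mathbf S(\mathbf B)-\Sigma+\Sigma(\mathbf C-\mathbf C^*)\mathbf C^{-1},\tag{9}
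$$

with the off-diagonal entries of $\nabla_{\mathbf C}L$ doubled. By (4), (C2) and $\sqrt n$-consistency, every $\partial_iL(\hat\theta)$ is $O_p(n^{-1/2})$.

If $J$ is null, then $\|\hat\theta_J\|_1=O_p(n^{-1/2})$, so the right side of the equality in (8) is $O_p(n^{-3/4})$. But $n^{3/4}\mu_J\to\infty$. Hence $P(\hat\theta_J\ne0)\to0$.

#### A.2.2 Unshared Zeros

Work in the group and the matrix containing coordinate $i$. According as this matrix is $\mathbf B$ or $\mathbf C$, define

$$
\begin{aligned}
\mathbf U_n&=\sqrt n(\hat{\mathbf B}-\mathbf B^*), & H\mathbf U&=2\mathbf A\mathbf U\mathbf C^*, & \xi_n&=2\sqrt n\,\mathbf Z\mathbf C^*,\\
\text{or}\quad\mathbf U_n&=\sqrt n(\hat{\mathbf C}-\mathbf C^*), & H\mathbf U&=\Sigma\mathbf U\Sigma, & \xi_n&=\sqrt n(\Sigma-\mathbf S^*).
\end{aligned}
$$

The operator $H$ acts on $p\times m$ matrices in the first case and on symmetric $m\times m$ matrices in the second. It is positive definite for the trace inner product. By (4) and (9), the corresponding matrix gradient satisfies

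$$
\sqrt n\,\nabla L(\hat\theta)=H\mathbf U_n-\xi_n+o_p(1).\tag{10}
$$

In both cases $\xi_n\to_dN(0,2H)$. In the first, $\xi_n$ is centered Gaussian with $\operatorname{Var}\langle\mathbf U,\xi_n\rangle=4\operatorname{tr}(\mathbf U^T\mathbf A_n\mathbf U\mathbf C^*)$. In the second, the central limit theorem applies, and $\operatorname{Var}(\varepsilon^T\mathbf U\varepsilon)=2\operatorname{tr}(\mathbf U\Sigma\mathbf U\Sigma)$ for $\varepsilon\sim N(0,\Sigma)$.

Let $\Pi$ be the orthogonal projection that sets to zero the entries of this matrix belonging to null blocks. Let $H_0$ be the restriction of $\Pi H$ to the range of $\Pi$; it is again positive definite. All penalized entries of the matrix have the same tuning parameter $\lambda$, so part 1 gives $\Pi\mathbf U_n=\mathbf U_n$ with probability tending to one.

On each non-null block, the norm of the estimate has a positive limit. Thus (8) and $\lambda=o(\sqrt n)$ show that the gradient entries belonging to such blocks are $o_p(n^{-1/2})$. The derivatives in unpenalized diagonal entries vanish. Applying $\Pi$ to (10) now yields

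$$
\mathbf U_n=H_0^{-1}\Pi\xi_n+o_p(1)\ \to_d\ N(0,2H_0^{-1}).
$$

This limit is nondegenerate on the range of $\Pi$, and $\Pi$ retains coordinate $i$ because its block is not null. Since $\theta_i^*=0$, the variable $\sqrt n\,\hat\theta_i$ converges to a normal law with positive variance. Hence $P(\hat\theta_i=0)\to0$. ∎
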